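# What Does It Cost Not to Know $k$? Optimal Score Budgets for Top-$k$ Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ Learning-to-Defer trains one score per expert with a convex loss and reuses the scores for every committee size $k$. Its guarantees concern the sum of the members' individual costs, whereas a committee is judged by its aggregated answer. We determine the cost of reuse across all $k\le K$ for two aggregation metrics. If $k$ is known during training, one score per expert gives a constant approximation factor. If it is not, the optimal factor with $m$ scores per expert is $\Theta_m(K^{1/(m+1)})$ for the squared error of the committee average, measured against the best committee's error plus $1/k$. For top-$k$ accuracy it is $(1+o(1))\log K/(m\log\log K)$. In both cases, $\Theta(\log K)$ scores per expert are necessary and sufficient for a constant factor. The upper bounds use explicit surrogates with linear excess-risk bounds. The lower bounds cover every convex surrogate and every randomized selection rule. Allowing the policy to consult fewer than $k$ experts removes the price for averaging, but not for accuracy.

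## 1 Introduction

Learning-to-Defer (L2D) routes a query to a predictor or to an external expert, both called *entities*. Montreuil et al. (2025) extend it to committees. They learn one score per entity, select the $k$ highest-scoring entities, and aggregate their answers. Their surrogate does not depend on $k$, so the committee size can be chosen after training.

This reuse is free for their target loss, which adds up individual costs: sorting by expected cost is then optimal for all $k$. Their experiments, however, report the error of the committee's average and the probability that some member is correct. Under these metrics, the value of an entity depends on who else is selected. Two biased regressors may cancel each other, and two accurate classifiers may be redundant.

We ask whether independence of $k$ remains free for these metrics. It does not, and we compute its price. The table gives approximation factors for $m$ scores per entity.

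| Setting | Squared error of the average | Top-$k$ accuracy |
|---|---|---|
| One known $k$, $m=1$ | $\le 2$ | $\le e/(e-1)$ |
| All $k\le K$, fixed $m$ | $\Theta_m\big(K^{1/(m+1)}\big)$ | $(1+o(1))\dfrac{\log K}{m\log\log K}$ |
| All $k\le K$, $m=\lceil\log_2K\rceil$ | $\le 4$ | $\le 3$ |

The first row follows from standard relaxation and rounding. Our contributions are the following. **(i)** For averaging, we determine the **optimal factor for every fixed $m$**, up to constants. **(ii)** We show that a **single ranking** loses $\Theta(\sqrt K)$ under averaging even when the distribution is known, and that one convex loss learns a ranking of this quality. **(iii)** For top-$k$ accuracy, we determine the optimal factor **with its leading constant**. **(iv)** We **separate Top-$k$ from Top-$k(x)$**: under averaging, one score per entity suffices once the policy may stop early.

## 2 Related Work

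**Learning-to-Defer and set prediction.** Consistent surrogates for deferral originate with Mozannar and Sontag (2020). Montreuil et al. (2025) treat committees with additive costs and learn the committee size following Cortes et al. (2024). The aggregation metric enters their choice of size, but not their ranking. Bach (2025) learns all optimal size–coverage trade-offs for label sets with one convex loss. His objective is a submodular minimization problem with nested solutions, a structure that our metrics lack.

**Dimension of convex surrogates.** Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) bound the dimension needed for exact calibration to one target loss. Calauzènes et al. (2012) rule out exactly calibrated convex score-and-sort losses for several ranking metrics. Calauzènes and Usunier (2020) relate such failures to discontinuities of optimal scores. For the Jaccard loss, Zhang (2026) proves an exponential lower bound for exact calibration and gives approximate surrogates of polynomial dimension, leaving matching approximate lower bounds open.

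**Ensemble selection and incremental optimization.** Ordering regressors and averaging a prefix is an established pruning heuristic (Hernández-Lobato et al., 2006). If repetitions are allowed, Maurey's sampling argument (Pisier, 1981) handles all $k$ at once. A Top-$k$ committee has no repetitions. Top-$k$ accuracy is a coverage function, whose query complexity in ensemble selection is studied by Neoh et al. (2026). For a known distribution, the greedy ranking has factor $e/(e-1)$ at every $k$ (Nemhauser et al., 1978), and Bienkowski et al. (2026) improve this to $1.373$.

**Gap.** Lower bounds for exact calibration do not constrain approximate surrogates, and the existence of a good ranking does not mean that a convex loss can learn it. We know of no earlier result that quantifies the extra dimension needed to serve many committee sizes with one surrogate.

## 3 Preliminaries

**Two-stage L2D.** There are $N$ fixed entities, $\mathcal A=\{1,\dots,N\}$, and committee sizes range over $1\le k\le K$, where $2\le K\le N$. Entities charge equal fees, so the size determines the budget. An observation $o=(z,\hat a_1,\dots,\hat a_N)$ contains the target and all predictions. As in Montreuil et al. (2025), experts may be stochastic. We fix a query $x$ and write $P$ for the conditional law of $o$. For a nonnegative vector $v$, let $|v|=\sum_jv_j$.

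**Aggregation metrics.** In regression, the residuals $r_j=\hat a_j-z$ lie in $[-1,1]$, and

$$R_P(S)=\mathbb E_P\Big(\frac1{|S|}\sum_{j\in S}r_j\Big)^2,\qquad R_k^*=\min_{|S|=k}R_P(S).$$

In classification, $C=\{j:\hat a_j=z\}$ is the set of correct entities, and

$$A_P(S)=P(C\cap S\ne\emptyset),\qquad A_k^*=\max_{|S|=k}A_P(S).$$

These correspond to the metrics $d_{\rm avg}$ and $d_{\text{top-}k}$ of Montreuil et al. A random committee is drawn independently of $o$, and its value is averaged over the draw.

**Definition 3.1 (Method).** A *method of dimension $D$* consists of a nonempty convex set $\mathcal U\subseteq\mathbb R^D$, a loss $\Phi(u,o)\ge0$ that is continuous and convex in $u\in\mathcal U$, and a random committee $\Pi_k(u)$ of $k$ distinct entities for each $k$ and $u$. Its excess surrogate risk is

$$\Delta_P(u)=\mathbb E_P\Phi(u,o)-\inf_{u'\in\mathcal U}\mathbb E_P\Phi(u',o).$$

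The selection rules need not be nested, continuous or efficient.

**Definition 3.2 (Approximation Factor).** A random committee $S$ of size $k$ is *$\alpha$-good* for $P$ if, for the metric at hand,

$$R_P(S)\le\alpha\big(R_k^*+1/k\big)\qquad\text{or}\qquad A_P(S)\ge A_k^*/\alpha. \tag{1}$$

A method has *factor $\alpha$ at $k$* if, for every finitely supported $P$ and every sequence with $\Delta_P(u_i)\to0$, the committees $\Pi_k(u_i)$ satisfy (1) up to an additive $o(1)$.

The term $1/k$ is the variance of an average of $k$ independent unit errors. If every entity carries independent centered noise of variance at least $\sigma^2$, then $R_k^*\ge\sigma^2/k$ and (1) gives a purely multiplicative guarantee.

For an integer $m\ge1$, let $\alpha_{\rm avg}(m)$ and $\alpha_{\rm acc}(m)$ be the infimum of the factors that one method of dimension at most $mN$ achieves at all $k\le K$. All our estimates are uniform in $N\ge K$.

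## 4 The Price of $k$-Independence

### 4.1 From One Committee Size to All Sizes

We turn fractional committees into actual ones by pivotal sampling (Deville and Tillé, 1998; Srinivasan, 2001). Appendix A.1 recalls the proof of the following standard estimate.

**Lemma 4.1 (Rounding).** *Let $v\in[0,1]^N$ have integer sum $k$. There is a random $k$-set $S$, whose law depends only on $v$, such that $\mathbb E\langle\mathbf 1_S,r\rangle^2\le\langle v,r\rangle^2+2k$ for all $r\in[-1,1]^N$.*

For a known $k$, minimizing $\mathbb E\langle v,r\rangle^2$ subject to $|v|=k$ and rounding gives error at most $R_k^*+2/k$. To serve all sizes, we fix $m$ marginal error rates and let the data determine the size at which each rate is reached.

Put $q=K^{1/(m+1)}$ and $\tau_i=q^i/K$. For $u=(v_1,\dots,v_m)\in([0,1]^N)^m$, define

$$\Phi_{\rm avg}(u,o)=\sum_{i=1}^m\left[\frac{\langle v_i,r\rangle^2}{|v_i|}+\tau_i\big(N-|v_i|\big)\right],\qquad \frac00:=0 .$$

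This loss is continuous, convex and independent of $k$. To select $k$ entities, follow the polygonal path $0\to v_1\to\dots\to v_m\to\mathbf 1$ to its first point of sum $k$, and round that point with Lemma 4.1.

**Theorem 4.2 (Surrogate for Averaging).** *For every $P$, every $u$ and every $k\le K$,*

$$R_P(\Pi_k(u))\le qR_k^*+\frac{q+2}{k}+\frac qk\,\Delta_P(u).$$

The proof is in Appendix A.2. The bound is linear, so it can be integrated over queries. For $m=1$ the path is increasing in every coordinate, and the committees can be made nested.

**Theorem 4.3 (The Price of One Ranking).** *Let $K\ge4$.*

1. *For $m=1$, the scores $u$ determine a random ranking whose top-$k$ sets satisfy the bound of Theorem 4.2 with its right side doubled. Its factor is at most $2\sqrt K+4$.*
2. *For some $P$, every random ranking, even one chosen with knowledge of $P$, has factor at least $\sqrt{\lfloor K/4\rfloor}/576$ at some $k\le K$.*
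3. *Ranking by individual expected squared error has factor at least $\lfloor K/2\rfloor/8$.*

The proof is in Appendix A.3. The rule in part 3 is Bayes-optimal for the additive loss of Montreuil et al. Part 1 improves its factor from linear to the optimal order $\sqrt K$ with the same number of scores.

### 4.2 Lower Bounds for Every Convex Surrogate

Theorem 4.3 does not exclude a better rule that reads non-nested committees from the same scores. The next lemma handles all such rules. An instance has $L$ levels, and $t_{l,j}\in[0,1]$ describes how useful entity $j$ is at level $l$. With too few scores, useful entities can be placed where the method rarely selects.

**Lemma 4.4 (Hiding Useful Entities).** *Consider a method of dimension at most $D$ that has factor $\alpha$, for either metric, at sizes $k_1,\dots,k_L$. Let $J\subseteq\mathcal A$ be a union of $n$ disjoint blocks of size $b$, and let the integer $1\le a<b$ satisfy*

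$$aLn\ \ge\ D+a\sum_{l=1}^Lk_l. \tag{2}$$

*Let $t\mapsto P_t$ be a continuous map from $[0,1]^{L\times N}$ to laws on a fixed finite set of observations, and fix $\theta\in[0,1)$.*

*Then there are $t=(t_1,\dots,t_L)$, with each $t_l$ supported on $J$, and random committees $S_l$ of sizes $k_l$ with the following properties. Write $x_{l,j}=\Pr(j\in S_l)/k_l$ and $y_l=x_l+\theta x_{l-1}+\dots+\theta^{l-1}x_1$.*

1. *Every $S_l$ is $\alpha$-good for $P_t$.*
2. *For every $l$, $\ \langle y_l,t_l\rangle\le\frac ab\sum_{j\in J}y_{l,j}$.*
3. *For some $s$, at least $k_s$ entries of $t_s$ equal $1$.*

The proof, in Appendix A.4, combines Kakutani's theorem with the shifted grids used by Kolmogorov (1957) and Ostrand (1965) for superposition theorems. The grids let an adversary respond continuously to the scores. Each score coordinate disables at most one of the adversary's $aLn$ choices, so dimension requirements add across levels.

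**Theorem 4.5 (Optimal Factor for Averaging).** *There is a universal $c>0$ such that, for all $m\ge1$ and $2\le K\le N$,*

$$c\,\max\Big\{m^{-3}K^{1/(m+1)},\ K^{1/(2m)}\Big\}\ \le\ \alpha_{\rm avg}(m)\ \le\ K^{1/(m+1)}+2 .$$

Appendix A.5 proves this with the unoptimized constant $c=10^{-7}$. In the hard instances, the entities are independent given a latent state with at most $2m$ values. Thus $\Phi_{\rm avg}$ has the optimal exponent for every $m$, even under this simple form of dependence.

### 4.3 Top-$k$ Accuracy

An incorrect member does not harm top-$k$ accuracy, so several entities can share one score. We combine this grouping, familiar from streaming set cover (Assadi et al., 2016), with the exponential relaxation of coverage (Dughmi et al., 2011).

Fix an integer $g\ge1$ and a real $B>1$, and let $L=\lceil\log_BK\rceil$. Split $\mathcal A$ into $\lceil N/g\rceil$ groups of size at most $g$, and let $\bar C$ be the set of groups that meet $C$. For probability vectors $u=(w_1,\dots,w_L)$ on the groups, define

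$$\Phi_{\rm acc}(u,o)=\sum_{l=1}^L\exp\big(-B^l\,w_l(\bar C)/g\big).$$

To select $k$ entities, choose $l$ with $B^{l-1}\le k\le B^l$. Draw $k$ groups independently from $w_l$ and take a uniform member on each draw. Replace duplicates by arbitrary unused entities.

**Theorem 4.6 (Optimal Factor for Top-$k$ Accuracy).**

1. *This method has dimension at most $LN/g$. For all $P$, $u$ and $k\le K$,*
$$A_P(\Pi_k(u))\ge\frac{A_k^*}{g+B}-\Delta_P(u).$$
2. *Let $b,h\ge2$ be integers and $K\ge2b$. If a method of dimension at most $\lfloor N/b\rfloor\,\lfloor\log_{bh^4}(K/(2b))\rfloor$ has factor $\alpha$ at all $k\le K$, then $\alpha\ge b(1-1/h)^4$.*
3. *As $T=(\log K)/m\to\infty$,*
$$\alpha_{\rm acc}(m)=(1+o(1))\,\frac{T}{\log T}.$$

The proof is in Appendix A.6. For this metric a ranking with constant factor always exists. The theorem shows that no convex surrogate with $o(\log K)$ scores per entity can learn one.

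**Corollary 4.7 (Scores Needed for a Constant Factor).** *For either metric, a factor that stays bounded as $K\to\infty$ requires $m=\Omega(\log K)$. With $m=\lceil\log_2K\rceil$, we have $\alpha_{\rm avg}(m)\le4$ and $\alpha_{\rm acc}(m)\le3$.*

Necessity follows from the term $K^{1/(2m)}$ in Theorem 4.5 and from Theorem 4.6(3). Sufficiency follows from Theorem 4.2, where $q\le2$, and from Theorem 4.6(1) with $g=1$ and $B=2$.

## 5 Top-$k(x)$: When Stopping Early Removes the Price

Suppose now that $k$ is a cap, so the policy may consult fewer entities on some queries. The lower bounds for accuracy are unchanged, because padding a committee never lowers its accuracy. For averaging, one score per entity becomes enough.

For a probability vector $w$ on $\mathcal A$, define

$$\Phi_{\rm stop}(w,o)=\langle w,r\rangle^2+4\|w\|_\infty,\qquad \kappa=\lfloor1/\|w\|_\infty\rfloor .$$

Round $\kappa w$ to a $\kappa$-set with Lemma 4.1. Rank its members first, in uniformly random order, and let $\Pi_k(w)$ be the top $k$ entities.

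**Theorem 5.1 (One Ranking with Early Stopping).** *For every $P$, every $w$ and every cap $k\le N$,*

$$R_P\big(\Pi_{\min\{k,\kappa\}}(w)\big)\le\min_{1\le|S|\le k}\Big[R_P(S)+\frac5{|S|}\Big]+\Delta_P(w).$$

The proof is in Appendix A.7. Taking the cap to be $|S|$ gives, simultaneously for every $\lambda\ge0$ and every nondecreasing $\xi$,

$$\min_k\big[R_P(\Pi_k(w))+\lambda\xi(k)\big]\le\min_{S\neq\emptyset}\Big[R_P(S)+\lambda\xi(|S|)+\frac5{|S|}\Big]+\Delta_P(w).$$

The left side is the optimal cardinality-aware risk of Top-$k(x)$ for this ranking. It competes with all committees, with leading constant one. The polynomial price in Theorem 4.5 therefore comes from having to fill exactly $k$ seats.

## 6 Conclusion

Reusing a convex surrogate across committee sizes is free for additive costs but not for aggregated answers. With a fixed number of scores per entity, the loss is polynomial in $K$ for averaging and nearly logarithmic for top-$k$ accuracy. A logarithmic number of scores restores a constant factor in both cases.

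These are worst-case statements about ratios, and the optimal error or accuracy in the hard instances can be small. Our upper bounds assume equal fees and use randomized selection. We do not treat majority voting or score-weighted aggregation.

## References

- S. Assadi, S. Khanna, Y. Li. Tight bounds for single-pass streaming complexity of the set cover problem. STOC, 2016.
- F. Bach. A convex loss function for set prediction with optimal trade-offs between size and conditional coverage. arXiv:2512.19142, 2025.
- M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, A. Lutz. Incremental submodular maximization: Better than greedy. arXiv:2606.28558, 2026.
- C. Calauzènes, N. Usunier. On ranking via sorting by estimated expected utility. NeurIPS, 2020.
- C. Calauzènes, N. Usunier, P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. NeurIPS, 2012.
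- C. Cortes, A. Mao, C. Mohri, M. Mohri, Y. Zhong. Cardinality-aware set prediction and top-$k$ classification. NeurIPS, 2024.
- J.-C. Deville, Y. Tillé. Unequal probability sampling without replacement through a splitting method. Biometrika, 1998.
- S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms. STOC, 2011.
- J. Finocchiaro, R. Frongillo, B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.
- D. Hernández-Lobato, G. Martínez-Muñoz, A. Suárez. Pruning in ordered regression bagging ensembles. IJCNN, 2006.
- S. Kakutani. A generalization of Brouwer's fixed point theorem. Duke Math. J., 1941.
- A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. Dokl. Akad. Nauk SSSR, 1957.
- Y. Montreuil, A. Carlier, L. X. Ng, W. T. Ooi. Why ask one when you can ask $k$? Learning-to-Defer to the top-$k$ experts. arXiv:2504.12988, 2025.
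- H. Mozannar, D. Sontag. Consistent estimators for learning to defer to an expert. ICML, 2020.
- G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Programming, 1978.
- T. Y. Neoh, N. Teh, J. Q. Chooi, P. W. Goldberg, M. Tambe. Efficient ensemble selection from binary and pairwise feedback. arXiv:2605.09588, 2026.
- P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. Bull. AMS, 1965.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.
- H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. JMLR, 2016.
- A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. FOCS, 2001.
- M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

## A Appendix

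### A.1 Proof of Lemma 4.1

Since the sum is an integer, a vector with one fractional coordinate has at least two, say $i$ and $j$. Add $\zeta(e_i-e_j)$, where $\zeta$ has conditional mean zero and takes the two extreme values that keep the vector in $[0,1]^N$. At least one more coordinate becomes integral.

Repeating this step gives a martingale from $v$ to some $\mathbf 1_S$ with $|S|=k$. Its increments are orthogonal, so, summing over steps,

$$\mathbb E\langle\mathbf 1_S-v,r\rangle^2\le4\sum\mathbb E\zeta^2=2\,\mathbb E\|\mathbf 1_S-v\|_2^2=2\sum_jv_j(1-v_j)\le2k .$$

The claim follows because $\mathbb E\mathbf 1_S=v$. ∎

### A.2 Proof of Theorem 4.2

Let $Q(v)=\mathbb E_P\langle v,r\rangle^2/|v|$. This function is convex and positively homogeneous, hence subadditive. It satisfies $0\le Q(v)\le|v|$ and $Q(\mathbf 1_S)=|S|R_P(S)$.

Let $\Delta_i$ be the suboptimality of $v_i$ for minimizing $Q(v)-\tau_i|v|$ on $[0,1]^N$, so that $\Delta_P(u)=\sum_{i=1}^m\Delta_i$. Put $v_0=0$, $v_{m+1}=\mathbf 1$ and $\Delta_{m+1}=0$, and note that $\tau_{m+1}=1$. For $0\le i\le m$,

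$$Q(v_{i+1})\le Q(v_i)+\tau_{i+1}\big(|v_{i+1}|-|v_i|\big)+\Delta_{i+1}. \tag{3}$$

For $i<m$, this follows by comparing $v_{i+1}$ with $v_i$ in the objective of $v_{i+1}$. For $i=m$, it follows from $Q(\mathbf 1)\le Q(v_m)+Q(\mathbf 1-v_m)$.

The selected point $v$ lies on a segment $[v_i,v_{i+1}]$ with $|v_i|<k\le|v_{i+1}|$. Convexity and (3) give

$$Q(v)\le Q(v_i)+\tau_{i+1}(k-|v_i|)+\Delta_{i+1}.$$

If $i=0$, the right side is $\tau_1k+\Delta_1\le q+\Delta_1$. If $i\ge1$, comparing $v_i$ with the indicator of an optimal $k$-set gives

$$Q(v_i)+\tau_i(k-|v_i|)\le kR_k^*+\Delta_i .$$

Since $\tau_{i+1}=q\tau_i$ and $Q(v_i)\ge0$, we obtain $Q(v)\le q(kR_k^*+\Delta_i)+\Delta_{i+1}$. In both cases,

$$Q(v)\le qkR_k^*+q+q\Delta_P(u).$$

Lemma 4.1 gives $R_P(\Pi_k(u))\le(Q(v)+2)/k$, which completes the proof. ∎

### A.3 Proof of Theorem 4.3

**Part 1.** For $t\in[0,N]$, let $v(t)$ be the point of sum $t$ on the path $0\to v_1\to\mathbf 1$. Each coordinate is continuous and nondecreasing in $t$. Draw independent uniform $U_j\in[0,1]$ and rank the entities by the first time at which $v(t)_j\ge U_j$.

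The set $S'=\{j:U_j\le v(k)_j\}$ is a prefix of this ranking. It therefore differs from $\Pi_k$ in exactly $\big||S'|-k\big|$ entities. Independence gives $\mathbb E(|S'|-k)^2\le k$ and $\mathbb E\langle\mathbf 1_{S'},r\rangle^2\le\langle v(k),r\rangle^2+k$. Hence

$$\mathbb E\langle\mathbf 1_{\Pi_k},r\rangle^2\le2\big(\langle v(k),r\rangle^2+2k\big).$$

Use this in place of Lemma 4.1 in Appendix A.2.

**Part 2.** Let $n=\lfloor K/4\rfloor$ and $p=1/(2\sqrt n)$. There are two states and three groups of entities, with the following residuals.

| | $G_1$ ($n$ entities) | $G_2$ ($n$ entities) | $G_3$ (the rest) |
|---|---|---|---|
| State 1, probability $1-p$ | $1$ | $-1$ | $-1/2$ |
| State 2, probability $p$ | $0$ | $0$ | $1$ |

The committee $G_1\cup G_2$ shows that $R_{2n}^*=0$. Taking $G_1$ and $2n$ members of $G_3$ shows that $R_{3n}^*\le p$.

Suppose the top $2n$ entities of a ranking include at most $n/2$ members of $G_2$. They then include at least $n/2$ members of $G_3$, so their error is at least $p/16$.

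Otherwise, the top $3n$ entities include $n_1\le n$ members of $G_1$ and $n_2>n/2$ members of $G_2$. Their residual sum in state 1 is $\frac32(n_1-n)-\frac12n_2\le-n/4$, so their error is at least $1/288$.

For a random ranking, one of these cases has probability at least $1/2$. In the first case, the factor at $2n$ is at least $2np/32=\sqrt n/32$. In the second, the factor at $3n$ is at least $\frac1{576}\big(p+\frac1{3n}\big)^{-1}\ge\sqrt n/576$.

**Part 3.** Let $k=\lfloor K/2\rfloor$. Give $k$ entities the constant residual $1/2$, and give the others independent uniform signs. The rule selects the first group and has error $1/4$, while $R_k^*\le1/k$. ∎

### A.4 Proof of Lemma 4.4

Let $\mathcal P$ be the simplex of laws on the given finite set. For a law $\mu$ on $k_l$-sets, let $V_l(P,\mu)$ be the violation of (1), namely

$$R_P(\mu)-\alpha(R_{k_l}^*+1/k_l)\qquad\text{or}\qquad A_{k_l}^*/\alpha-A_P(\mu).$$

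It is affine in $\mu$ and uniformly continuous in $(P,\mu)$. Fix $\varepsilon>0$.

**Step 1: a compact score set.** Write $\mathcal C_P(u)=\mathbb E_P\Phi(u,o)$ and $H(P)=\inf_u\mathcal C_P(u)$. If $P_i\to P$ in $\mathcal P$, then $P_i\ge(1-\delta_i)P$ coordinatewise for some $\delta_i\to0$. Since $\Phi\ge0$,

$$\mathcal C_{P_i}\ge(1-\delta_i)\,\mathcal C_P. \tag{4}$$

Thus $H$ is lower semicontinuous. As an infimum of linear functions it is also upper semicontinuous, hence continuous. By (4), $\Delta_{P_i}(u_i)\to0$ then implies $\Delta_P(u_i)\to0$.

It follows that some $\eta>0$ satisfies

$$\Delta_P(u)\le2\eta\ \Longrightarrow\ V_l(P,\Pi_{k_l}(u))\le\varepsilon\qquad\text{for all }P\in\mathcal P,\ u\in\mathcal U,\ l\le L. \tag{5}$$

Indeed, counterexamples with $\eta\to0$ would have a subsequence with $l$ fixed and $P_i\to P$, contradicting Definition 3.2 at $P$.

The open sets $\{P:\Delta_P(u)<\eta\}$, indexed by $u\in\mathcal U$, cover $\mathcal P$. Choose a finite subcover and let $U\subseteq\mathcal U$ be the convex hull of its indices. For every $P$, each minimizer $u$ of $\mathcal C_P$ on $U$ has $\Delta_P(u)<\eta$.

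**Step 2: continuous selection rules.** Each $\Phi(\cdot,o)$ is uniformly continuous on $U$. Choose a finite continuous partition of unity $(\phi_i)$ on $U$ and points $u_i\in U$ such that $\phi_i(u)>0$ implies $|\Phi(u,o)-\Phi(u_i,o)|\le\eta$ for all $o$ in the finite set. Define the mixture of laws

$$\mu_l(u)=\sum_i\phi_i(u)\,\Pi_{k_l}(u_i).$$

It is continuous in $u$, and so are the associated vectors $x_l(u)$ and $y_l(u)$. By (5) and affinity of $V_l$,

$$u\in\arg\min_U\mathcal C_P\ \Longrightarrow\ V_l(P,\mu_l(u))\le\varepsilon\quad\text{for all }l. \tag{6}$$

**Step 3: a continuous adversary.** A *color* is a triple consisting of a level $l\le L$, a block, and a rank $i\le a$. Number the $M=aLn$ colors by $c=0,\dots,M-1$.

Choose $\sigma>0$ so that every coordinate of every $y_l$ changes by at most $\varepsilon/(2M)$ between points of $U$ at sup-distance at most $\sigma$. Let $G_c$ be the set of points with some coordinate in $\sigma(\mathbb Z+c/M)$, and put

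$$\chi_c(u)=\min\Big\{1,\ \frac{2M}{\sigma}\,\mathrm{dist}_\infty(u,G_c)\Big\}.$$

A real number is at distance less than $\sigma/(2M)$ from $\sigma(\mathbb Z+c/M)$ for at most one $c$. Therefore

$$\#\{c:\chi_c(u)=1\}\ge M-D\qquad\text{for every }u. \tag{7}$$

The complement of $G_c$ is a disjoint union of open cubes of side $\sigma$. In each cube that meets $U$, fix a reference point in $U$. If $c$ has level $l$ and rank $i$, let $j_c(u)$ be the member of its block with the $i$-th smallest $y_l$-value at the reference point of the cube containing $u$. Ties are broken by index. Define

$$t_{l,j}(u)=\max\{\chi_c(u):c\text{ has level }l,\ u\notin G_c,\ j_c(u)=j\},$$

with $\max\emptyset=0$. This map is continuous, because $j_c$ is constant on each cube and $\chi_c$ vanishes on $G_c$. Each $t_l(u)$ is supported on $J$.

Order statistics are 1-Lipschitz in the sup norm. Hence $y_{l,j_c(u)}(u)$ exceeds the $i$-th smallest entry of $y_l(u)$ in the block by at most $\varepsilon/M$. The $a$ smallest entries of a block carry at most a fraction $a/b$ of its total. Summing over the colors of level $l$ gives

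$$\langle y_l(u),t_l(u)\rangle\le\frac ab\sum_{j\in J}y_{l,j}(u)+\varepsilon. \tag{8}$$

By (2) and (7), some level $s$ has at least $ak_s$ colors with $\chi_c(u)=1$. These colors belong to at least $k_s$ distinct blocks. Thus $t(u)$ has property 3 for every $u$.

**Step 4: a fixed point.** Kakutani's theorem (1941) states that a correspondence from a nonempty compact convex subset of $\mathbb R^D$ to itself has a fixed point if its graph is closed and its values are nonempty and convex. By continuity and convexity, it applies to

$$u\longmapsto\arg\min_{u'\in U}\mathcal C_{P_{t(u)}}(u').$$

At a fixed point, (6) and (8) give properties 1 and 2 up to $\varepsilon$, and property 3 holds exactly.

Finally, let $\varepsilon\to0$. The tuples $(t,\mu_1,\dots,\mu_L)$ lie in a fixed compact set, and property 3 is a closed condition. Any limit point proves the lemma. ∎

### A.5 Proof of Theorem 4.5

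The upper bound is Theorem 4.2. For the lower bound we prove the following claim, and apply it with $D=mN$ and $(L,b)=(m+1,4m+4)$ or $(2m,8)$.

**Claim.** *Let $L\ge2$ and $8\le b\le4L$ be integers, and let $D\le(1-4/b)LN$. If a method of dimension at most $D$ has factor $\alpha$ at all $k\le K$, then $\alpha\ge10^{-4}b^{-3}K^{1/L}$.*

Taking all residuals equal to $1$ shows that $\alpha\ge1/2$. We may therefore assume $K^{1/L}\ge368b$.

**Parameters.** Set

$$\gamma=\frac1{4L},\qquad \nu=\Big\lfloor\frac{K}{8L(4b)^L}\Big\rfloor,\qquad k_l=4L\nu(4b)^{l-1},\qquad \omega=\Big(\frac{\nu}{32L}\Big)^{1/L}.$$

Our assumption gives $\nu\ge1$, so $\nu\ge K/(16L(4b)^L)$. Since $(512L^2)^{1/L}\le46$ for $L\ge2$,

$$\omega\ge\frac{K^{1/L}}{184b}\ge2,\qquad\sum_lk_l\le2k_L\le\frac K{4b}. \tag{9}$$

Let $p_1,\dots,p_L$ be probabilities with $p_l\propto\omega^l$. Then $p_1\ge\omega^{1-L}/2$, and for every $s$,

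$$\sum_{l<s}p_l\le\frac{2p_s}\omega,\qquad\frac{\gamma^2p_s}\omega\ge\frac1{L\nu}\ge\frac4{k_s}. \tag{10}$$

**Instances.** Reserve disjoint sets $H_l$ of *helpers*, with $H_1=\emptyset$ and $|H_l|=\gamma k_{l-1}$ for $2\le l\le L$. Call the other entities *ordinary*. Under $P_t$, the target is $0$ and a latent state $l$ is drawn with probability $p_l$. Given this state, the residuals are independent signs with means

$$\rho_{l,j}=\begin{cases}\gamma(1-t_{l,j})&\text{if }j\text{ is ordinary},\\-1&\text{if }j\in H_l,\\0&\text{if }j\text{ is any other helper}.\end{cases}$$

There are enough helpers to cancel the bias in state $l$ for committees of size $k_{l-1}$, but not for those of size $k_l$.

There are at most $N/b$ helpers, and $b\le N/b$. The ordinary entities thus contain $n$ disjoint blocks of size $b$ with $nb\ge(1-2/b)N$. For $a=b-1$,

$$aLn\ge(1-3/b)LN\ge D+N/4\ge D+a\sum_lk_l .$$

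Apply Lemma 4.4 with $\theta=0$. Let $s$ be the level in property 3, and write $k=k_s$.

**A good committee exists.** Choose a set $I$ of $k$ ordinary entities with $t_{s,j}=1$. Let $\bar\rho_l\in[0,\gamma]$ be the mean of $\rho_{l,j}$ over $I$, so that $\bar\rho_s=0$. Define the probability vector

$$w=\frac1Z\Big(\frac{\mathbf 1_I}k+\sum_{l>s}\bar\rho_l\,\frac{\mathbf 1_{H_l}}{|H_l|}\Big),\qquad Z=1+\sum_{l>s}\bar\rho_l .$$

For $l>s$ we have $|H_l|\ge\gamma k$, so $\|w\|_\infty\le1/k$. The bias $\langle w,\rho_l\rangle$ vanishes for $l\ge s$ and lies in $[0,\gamma]$ for $l<s$. In each state, the variance of $\langle w,r\rangle$ is at most $\|w\|_2^2\le1/k$. Rounding $kw$ with Lemma 4.1 and using (10),

$$R_k^*+\frac1k\le\gamma^2\sum_{l<s}p_l+\frac4k\le\frac{3\gamma^2p_s}\omega. \tag{11}$$

**The committee $S_s$ is biased.** By Jensen's inequality, $R_{P_t}(S_s)\ge\sum_lp_l\langle x_s,\rho_l\rangle^2$. Let $\eta_l$ be the mass of the probability vector $x_s$ on $H_l$.

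If $\eta_l\ge2\gamma$ for some $l>s$, then $\langle x_s,\rho_l\rangle\le-\gamma$, and the error is at least $p_s\gamma^2$.

Otherwise, note that $\eta_l\le|H_l|/k\le\gamma/(4b)$ for $l\le s$. The helpers then have total mass at most $2\gamma L=1/2$, so the ordinary entities have mass $X\ge1/2$. Property 2 gives $\langle x_s,t_s\rangle\le(1-1/b)X$, and therefore

$$\langle x_s,\rho_s\rangle=\gamma\big(X-\langle x_s,t_s\rangle\big)-\eta_s\ge\frac\gamma{2b}-\frac\gamma{4b}=\frac\gamma{4b}.$$

In both cases, $R_{P_t}(S_s)\ge p_s\gamma^2/(16b^2)$. Since $S_s$ is $\alpha$-good, (11) and (9) yield

$$\alpha\ge\frac{\omega}{48b^2}\ge\frac{K^{1/L}}{8832\,b^3}.$$

This proves the claim. ∎

### A.6 Proof of Theorem 4.6

**Part 1.** Each $w_l$ has $\lceil N/g\rceil-1\le N/g$ free coordinates. Fix $k$ and its level $l$, and put

$$\beta=B^l/g,\qquad G(w)=\mathbb E_P\big[1-e^{-\beta w(\bar C)}\big].$$

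Take the uniform distribution on an optimal $k$-set and map each entity to its group. The resulting vector $w$ has $w(\bar C)\ge1/k$ whenever that set meets $C$. As the loss separates across levels,

$$G(w_l)\ge(1-e^{-\beta/k})A_k^*-\Delta_P(u).$$

Given $C$, each of the $k$ draws is correct with probability at least $w_l(\bar C)/g$. Since $k/(g\beta)\le1$, concavity of $y\mapsto1-e^{-y}$ gives

$$A_P(\Pi_k(u))\ge\mathbb E_P\big[1-e^{-kw_l(\bar C)/g}\big]\ge\frac k{g\beta}G(w_l)\ge\frac{1-e^{-\beta/k}}{g\,\beta/k}\,A_k^*-\Delta_P(u).$$

Now use $(1-e^{-y})/y\ge1/(1+y)$ and $\beta/k\le B/g$. For one known $k$, the same calculation with $g=1$ and $\beta=k$ gives the factor $e/(e-1)$ quoted in the introduction.

**Part 2.** Set

$$n=\lfloor N/b\rfloor,\qquad L=1+\lfloor\log_{bh^4}(K/(2b))\rfloor,\qquad k_l=(bh^4)^{l-1},\qquad p_l\propto(bh^2)^l .$$

Under $P_t$, draw a state $l$ with probability $p_l$. Each entity $j$ then independently returns the fixed correct label with probability $t_{l,j}/(hk_l)$, and a fixed wrong label otherwise.

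The integer $\sum_lk_l$ is at most $2k_L\le N/b$, hence at most $n$. The dimension is at most $(L-1)n$, so (2) holds with $a=1$. Apply Lemma 4.4 with $\theta=1/h$, and let $s$ be the level in property 3. Selecting $k_s$ entities with $t_{s,j}=1$ shows that

$$A_{k_s}^*\ge p_s(1-e^{-1/h})\ge\frac{p_s}h(1-\theta). \tag{12}$$

For $l\ge s$, property 2 and $|y_l|\le1/(1-\theta)$ give

$$\langle x_s,t_l\rangle\le h^{l-s}\langle y_l,t_l\rangle\le\frac{h^{l-s}}{b(1-\theta)} .$$

Bound the success probability of $S_s$ by one in the states $l<s$, and by a union bound in the others. Since $p_lk_s/k_l=p_sh^{-2(l-s)}$,

$$A_{P_t}(S_s)\le\frac{p_s}{bh^2-1}+\sum_{l\ge s}\frac{p_lk_s}{hk_l}\langle x_s,t_l\rangle\le\frac{p_s}{hb}\Big[\frac1{h-1}+\frac1{(1-\theta)^2}\Big]\le\frac{p_s}{hb(1-\theta)^3}.$$

As $S_s$ is $\alpha$-good, comparison with (12) gives $\alpha\ge b(1-\theta)^4$.

**Part 3.** Fix $\varepsilon\in(0,1)$. In part 1, take $g=\lceil(1+\varepsilon)T/\log T\rceil$ and $B=g/\log g$. Then $L=(1+o(1))\,mT/\log T\le mg$ for large $T$. The dimension is at most $mN$ and the factor is at most $(1+o(1))g$.

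In part 2, take $b=\lfloor(1-\varepsilon)T/\log T\rfloor$ and $h=\lceil\log b\rceil$. For large $T$ we have $b\le\log K$, and $\log(bh^4)=(1+o(1))\log T$. The dimension threshold is therefore $(1+o(1))\,mN/(1-\varepsilon)\ge mN$, and the factor is at least $(1-o(1))b$. Letting $\varepsilon\to0$ finishes the proof. ∎

### A.7 Proof of Theorem 5.1

We have $\kappa w\in[0,1]^N$ and $1/\kappa\le2\|w\|_\infty$. For any nonempty $S$, Lemma 4.1 and comparison of $w$ with $\mathbf 1_S/|S|$ give

$$R_P(\Pi_\kappa(w))\le\mathbb E_P\langle w,r\rangle^2+\frac2\kappa\le\mathbb E_P\Phi_{\rm stop}(w,o)\le R_P(S)+\frac4{|S|}+\Delta_P(w).$$

This settles the case $k\ge\kappa$. If $k<\kappa$, then $\Pi_k(w)$ is a uniform sample without replacement from $\Pi_\kappa(w)$. Given $r$ and $\Pi_\kappa(w)$, its mean residual is unbiased and has variance at most $1/k$. Hence $R_P(\Pi_k(w))\le R_P(\Pi_\kappa(w))+1/k$, and $1/k\le1/|S|$ whenever $|S|\le k$. ∎
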